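# Non-Stationary Modified Policy Iteration on Scrambling MDPs: Short Periods Give a Loss Linear in the Horizon, at a Superpolynomial Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesner and Scherrer bounded the loss of approximate Modified Policy Iteration with $m$ evaluation loops and policies of period $\ell$. For fixed $\ell$ their bound is quadratic in the horizon $1/(1-\gamma)$, and a deterministic MDP attains it. We study how far it can be improved on finite MDPs in which any two transition distributions share mass at least $1/\tau$. For every $\ell\ge2$ and every $m$, errors of max norm $\epsilon$ cause an asymptotic loss of at most $\Lambda\epsilon/(1-\gamma)$, where $\Lambda$ depends only on $\tau$ and $\ell$. No such bound holds for ordinary Policy Iteration, even with $\tau=2$. Two constructions show that for $m\ge1$, large $\tau$ and $2\le\ell\le\tau^{1/5}$, the best constant is $\Lambda=\tau^{\Theta(\ell+\log\tau)}$. In this range the constant is therefore superpolynomial in $\tau$ and exponential in the period. It falls to at most 17 once $\ell\ge\tau\log(8\tau)$.

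## 1 Introduction

Consider a Markov Decision Process (MDP) with a finite state space $X$, a finite action space, a kernel $P(y|x,a)$, a reward $r(x,a)$ and a discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ has the Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$. The optimal value $v_*$ is the fixed point of $Tv=\max_\pi T_\pi v$, and $\pi$ is greedy for $v$ if $T_\pi v=Tv$. Given policies $(\pi_k)$, we write $T_k=T_{\pi_k}$, $P_k=P_{\pi_k}$ and
$$T_{k,i}=T_kT_{k-1}\cdots T_{k-i+1},\qquad P_{k,i}=P_kP_{k-1}\cdots P_{k-i+1}.$$
Empty products are the identity.

Lesner and Scherrer (2013) introduced a non-stationary form of the Modified Policy Iteration (MPI) algorithm of Puterman and Shin (1978). It has parameters $m\in\{0,1,\dots,\infty\}$ and $\ell\ge1$. From a function $v_0$ and $\ell-1$ initial policies, it iterates
$$\pi_k\text{ greedy for }v_{k-1},\qquad v_k=(T_{k,\ell})^m\,T_kv_{k-1}+\epsilon_k. \tag{1}$$
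Its output $\pi_{k,\ell}$ plays $\pi_k,\pi_{k-1},\dots,\pi_{k-\ell+1}$ cyclically. The cases $m=0$ and $m=\infty$ are the non-stationary versions of Value Iteration (VI) and Policy Iteration (PI) due to Scherrer and Lesner (2012).

A *run with errors at most* $\epsilon>0$ is any sequence satisfying (1) with $\|\epsilon_k\|_\infty\le\epsilon$. The initialization and the choice among greedy policies are arbitrary. The *asymptotic loss* of the run is
$$L=\limsup_{k\to\infty}\|v_*-v_{\pi_{k,\ell}}\|_\infty .$$

**Theorem 1** (Lesner and Scherrer, 2013, Theorems 2 and 3, asymptotic form). *Every run satisfies*
$$L\le\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^\ell)}.$$
*For all $m$ and $\ell$, equality is attained on a deterministic MDP with countably many states.*

This guarantee is quadratic in the horizon for fixed $\ell$, does not depend on $m$, and improves as $\ell$ grows. The example that attains it has no randomness. We ask what becomes of these three properties when the dynamics forget the past quickly, and find that all three change.

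## 2 Main Results

We call the distributions $P(\cdot|x,a)$ the *rows* of the MDP. For $\tau\ge1$, the MDP is *$\tau$-scrambling* if any two rows $\mu,\mu'$ satisfy
$$\sum_y\min\{\mu(y),\mu'(y)\}\ge1/\tau .$$
This is the classical condition under which VI contracts in the span seminorm at a rate independent of $\gamma$ (Federgruen et al., 1978; Puterman, 1994, Section 6.6). It implies that every policy mixes in $O(\tau)$ steps.

Let $\Lambda(\tau,m,\ell)\in[0,\infty]$ be the least constant such that
$$L\le\Lambda(\tau,m,\ell)\,\frac{\epsilon}{1-\gamma}$$
for all $\gamma$, all finite $\tau$-scrambling MDPs and all runs. Our first result, proved in Section 4, is that a period of two already makes this constant finite. Logarithms are natural unless a base is shown.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\tau\ge1$, $\ell\ge2$ and $1\le m\le\infty$,*
$$\Lambda(\tau,m,\ell)\le(2\tau)^{C(\ell+\log\tau)}.$$

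One might expect the true constant to be polynomial in $\tau$ and to decrease with $\ell$. Our second result, proved in Section 5, shows that both terms in the exponent are needed.

**Theorem 3.** *Let $1\le m\le\infty$ and $\epsilon>0$. Suppose that one of the following holds:*

1. *$\ell\ge1$ and $B=2^{q^2}$, for an integer $q\ge2$ with $16\ell^3\,24^q\le\tau\le B/2$;*
2. *$\ell\ge2$, $\tau\ge96\ell^4$ and $B=\big(\tau/(3\ell^2)\big)^\ell$.*

*Then for every $\gamma$ with $1/(1-\gamma)\ge36\ell\tau$, there are a finite $\tau$-scrambling MDP and a run with errors at most $\epsilon$ such that, at every iteration and in every state,*
$$v_*-v_{\pi_{k,\ell}}\ \ge\ \frac1{28\tau^3}\,\min\Big\{B,\frac1{1-\gamma}\Big\}\,\frac{\epsilon}{1-\gamma}.$$

Thus, for horizons between $36\ell\tau$ and $B$, scrambling improves Theorem 1 by at most a factor polynomial in $\tau$.

When $\tau$ is large and $2\le\ell\le\tau^{1/5}$, case 1 applies with $q=\lfloor\frac13\log_{24}\tau\rfloor$, and case 2 applies with $B\ge\tau^{\ell/2}$. Taking the larger value of $B$ and letting $\gamma\to1$ determines the exponent up to a constant factor.

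**Corollary.** *For all sufficiently large $\tau$, uniformly over $2\le\ell\le\tau^{1/5}$ and $1\le m\le\infty$,*
$$\Lambda(\tau,m,\ell)=\tau^{\Theta(\ell+\log\tau)}.$$

For comparison, Section 6 treats three simpler cases.

**Proposition 4.**

- *(a) For VI, $\Lambda(\tau,0,\ell)\le2(1+\tau/\ell)$.*
- *(b) If $\ell\ge\tau\log(8\tau)$, then $\Lambda(\tau,m,\ell)\le17$ for every $m$.*
- *(c) For ordinary PI, $\Lambda(2,\infty,1)=\infty$.*

For $m=\infty$ and large $\tau$, the dependence on the period is therefore as follows.

| Period $\ell$ | $1$ | $2$ | $\lfloor\tau^{1/5}\rfloor$ | $\ge\tau\log(8\tau)$ |
|---|---|---|---|---|
| $\Lambda(\tau,\infty,\ell)$ | $\infty$ | $\tau^{\Theta(\log\tau)}$ | $\tau^{\Theta(\tau^{1/5})}$ | $\le17$ |

The two theorems rest on the same mechanism. If the value of a state stalls over a stretch of iterations, so do the values of its successors. Any two rows have a common successor, so two adjacent stretches can be joined, at the cost of a factor $O(\tau)$ in accuracy. After $O(\ell+\log\tau)$ rounds of joining, we obtain a state that has stalled for so long that the run must be nearly optimal. The first construction forces about $\log\tau$ rounds of doubling. The second forces $\ell$ rounds of passing information from one policy of the cycle to the next.

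## 3 Discussion

The closest horizon-free analysis that we know is that of Murthy, Moharrami and Srikant (2023), for approximate PI with average reward. They assume that every policy is irreducible. Their constant is of the order of the inverse of the smallest stationary probability, and so is at least the number of states. Theorem 2 requires no irreducibility and does not depend on the number of states, but it requires $\ell\ge2$. Like them, we use the near-monotonicity of the smallest Bellman residual, an idea that goes back at least to van der Wal (1980).

On arbitrary MDPs, Scherrer and Lesner (2012) and Weisz et al. (2022) obtain a loss linear in the horizon with memory that grows with the horizon. On scrambling MDPs, two stored policies suffice, and Theorem 3 gives the price in the constant.

It matters that the overlap is only pairwise. Suppose that all rows dominate one measure of mass $1/\tau$. Up to additive constants, (1) is then a run on an MDP with discount $\gamma(1-1/\tau)$ and the same action gaps. Theorem 1 bounds the gaps of the chosen actions asymptotically by $2\tau^2\epsilon$, so $L\le2\tau^2\epsilon/(1-\gamma)$. Theorem 3 thus gives a superpolynomial separation between common and pairwise overlap. It also applies under every assumption weaker than scrambling, such as the uniform mixing assumption of Even-Dar et al. (2009).

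The lower bounds are worst-case statements. As in Theorem 1, errors and ties are chosen adversarially. Unlike the example behind that theorem, our runs start away from $v_*$ and use more than two actions. We do not determine the constant in the exponent, or the order of $\log\Lambda$ over the whole range $\tau^{1/5}<\ell<\tau\log(8\tau)$.

## 4 Proof of Theorem 2

Write $\operatorname{sp}(f)=\max f-\min f$ and $\alpha=1-1/\tau$. Any two rows satisfy $|\mu f-\mu'f|\le\alpha\operatorname{sp}(f)$. Hence $T$ and every $T_\pi$ are $\alpha$-Lipschitz in span. We shall also use
$$\min(f+f')\le\tau\,(\mu f+\mu'f')\qquad\text{for }f,f'\ge0, \tag{2}$$
which follows from $\mu f+\mu'f'\ge\sum_y\min\{\mu(y),\mu'(y)\}\,(f+f')(y)$.

Replacing $r$ by $r+\gamma Pv_*-v_*$ and $v_k$ by $v_k-v_*$ changes neither the policies nor their losses. So we assume $v_*=0$, $r\le0$ and $T0=0$. Put $Z_k=\operatorname{sp}(v_k)$, which is a bounded sequence, and $Z=\limsup Z_k$. Comparing $\pi_k$ with an optimal policy in the greedy step gives
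$$-Z_{k-1}\le r_{\pi_k}\le0. \tag{3}$$
Thus $L\le Z/(1-\gamma)$, and it suffices to bound $Z$.

We first treat finite $m\ge1$. Fix a state $x_0$ and replace $\gamma P$ by the stochastic kernel $\gamma P+(1-\gamma)\delta_{x_0}$, which is still $\tau$-scrambling. This changes each $v_k$ only by a constant. Until the end of Lemma 4, all operators are these undiscounted ones.

Let $M=\ell m+1$. Listing the applications of Bellman operators in (1) one at a time gives a sequence
$$z_{s+1}=T_{\sigma_s}z_s+e_s,\qquad z_{kM}=v_k .$$
Here $\|e_s\|_\infty\le\epsilon$, and $e_s=0$ unless $M\mid s+1$. We have $\sigma_{kM}=\pi_{k+1}$, and the next $\ell m$ policies cycle through $\pi_{k-\ell+2},\dots,\pi_{k+1}$. So for $s\ge M$, the policy $\sigma_s$ is greedy for $z_s$ if $M\mid s$, and $\sigma_s=\sigma_{s-\ell}$ otherwise. Moreover,
$$z_{t+1}-z_{s+1}\ge P_{\sigma_s}(z_t-z_s)-2\epsilon\qquad\text{if }M\mid t\text{ or }\sigma_t=\sigma_s. \tag{4}$$
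In particular, the residual $\rho_s=\min(z_{s+\ell}-z_s)$ satisfies
$$\rho_{s+1}\ge\rho_s-2\epsilon\qquad(s\ge M). \tag{5}$$

The next definitions record where (4) can be used. An integer $c$ is a *cut at stage* $j$ if $c\equiv jm\pmod M$. An integer interval $[a,b]$ is *free* at that stage if $b$ is a cut or $(a,b)$ contains no cut. A *split* of $[a,b]$ is a pair of free intervals $[a,c]$ and $[c,b']$, with $a<c<b'$ and $b\le b'<b+M$.

**Lemma 1** (depth bound). *Let $\ell\ge2$ and $n\ge1$. One can split $[0,n]$ at stage 0, its pieces at stage 1, and so on, so that every branch reaches an interval of length one within $D=\lceil6\ell+9+4\log_{3/2}n\rceil$ splits.*

*Proof.* Consider $[a,b]$ of length at least 2, and use the first rule that applies.

- If $b-a>6M$, let $b'$ be the first cut at or after $b$, and let $c$ be a cut nearest to $(a+b')/2$.
- If $(a,b)$ contains no cut, take $b'=b$ and $c=\lfloor(a+b)/2\rfloor$.
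- Otherwise take $b'=b$ and let $c$ be the last cut in $(a,b)$. Call this split *forced*.

The first two rules give pieces of length at most $\frac23(b-a)$. They are therefore used at most $\log_{3/2}n$ times on a branch.

Now consider consecutive forced splits on a branch. If the branch keeps the left piece $[a,c]$, the next split is at $c+m-M$. Keeping the left piece again shortens the interval by $M-m\ge m$. If the branch keeps the right piece $[c,b]$, then $b\le c+M$ and the next split is at $c+m$. Keeping the right piece again shortens the interval by $m$. Keeping the left piece instead leaves $[c,c+m]$, which has no interior cut at the following stage because $M>2m$.

Each maximal sequence of forced splits thus consists of left choices, then right choices, then at most one left choice. All but three of its splits shorten the interval by at least $m$. A branch has at most $6M/m\le6\ell+6$ such shortenings and at most $1+\log_{3/2}n$ maximal sequences. Adding these counts proves the lemma. ∎

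From now on, set
$$K=\lceil8\tau\rceil,\quad n=KM,\quad J=(K+2D)\ell,\quad W=JM,\quad Q=(2\tau)^D .$$

**Lemma 2** (a stalled state). *Let $s=kM$ with $k\ge1$, and let $\underline\rho=\rho_s-2W\epsilon$. Then $\rho_t\ge\underline\rho$ for $s\le t\le s+W$, and*
$$\min(z_{s+n\ell}-z_s)\le n\underline\rho+Q\,(\rho_{s+W}-\rho_s+8W\epsilon).$$

*Proof.* Let $\eta=\rho_{s+W}-\rho_s+4W\epsilon$. By (5), $\underline\rho\le\rho_t\le\underline\rho+\eta$ for $s\le t\le s+W$. For $0\le j\le D$ and $0\le a<b\le n+DM$, define
$$f_j[a,b]=z_{s+j+b\ell}-z_{s+j+a\ell}-(b-a)\underline\rho .$$
All indices lie in $[s,s+W]$. These functions are therefore nonnegative and additive over adjacent intervals, and $\min f_j[a,a+1]\le\eta$.

Since $\ell m\equiv-1\pmod M$, an integer $c$ is a cut at stage $j$ exactly when $M\mid s+j+c\ell$. If $[a,b]$ is free, then either $M\mid s+j+b\ell$ or $\sigma_{s+j+b\ell}=\sigma_{s+j+a\ell}$. By (4), some row $\mu$ then satisfies
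$$\mu f_j[a,b]\le\min f_{j+1}[a,b]+2\epsilon .$$
Applying (2) to the two pieces of a split gives
$$\min f_j[a,b]\le\min f_j[a,b']\le\tau\big(\min f_{j+1}[a,c]+\min f_{j+1}[c,b']+4\epsilon\big).$$
By induction from the leaves, every interval at stage $j$ in Lemma 1 satisfies $\min f_j[a,b]+4\epsilon\le(2\tau)^{D-j}(\eta+4\epsilon)$. The case $j=0$ gives the claim. ∎

**Lemma 3** (progress bound). *If $\rho_t\ge\underline\rho$ for $kM\le t\le(k+1)M$, then*
$$\min v_{k+1}-\min v_k\ge\frac{Z_k}{\tau\ell}+\frac M\ell\,\underline\rho .$$

*Proof.* Let $w=Tv_k=z_{kM+1}$. Rewards are nonpositive, and no error enters between $z_{kM}$ and $z_{kM+\ell}$. Hence
$$\max w\ge\max z_{kM+\ell}\ge\max v_k+\underline\rho .$$
As $\operatorname{sp}(w)\le\alpha Z_k$, we get $\min w-\min v_k\ge Z_k/\tau+\underline\rho$. The left side is also nonnegative, because $T0=0$. It is therefore at least $(Z_k/\tau+\underline\rho)/\ell$. Finally, $v_{k+1}=z_{kM+1+m\ell}\ge w+m\underline\rho$. ∎

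**Lemma 4** (span bound). *For $\ell\ge2$ and $1\le m<\infty$, we have $Z\le(2\tau)^{C_1(\ell+\log(\tau m))}\epsilon$, where $C_1$ is an absolute constant.*

*Proof.* Put $\beta_k=\rho_{kM}$. Sum Lemma 3 over $K\ell$ iterations and compare with Lemma 2, using
$$\min v_{k+K\ell}-\min v_k\le Z_k+\min(v_{k+K\ell}-v_k).$$
The terms $n\underline\rho$ cancel, leaving
$$\frac1{\tau\ell}\sum_{i=0}^{K\ell-1}Z_{k+i}\le Z_k+Q\,(\beta_{k+J}-\beta_k+8W\epsilon). \tag{6}$$
The $\ell$ policies applied after $z_{kM}$ are $\pi_{k+1},\pi_{k-\ell+2},\dots,\pi_k$. So (3) gives $|\beta_k|\le2\sum_{i=0}^{\ell-1}Z_{k-i}$ for $k\ge\ell$.

Let $\theta=1/(6JQ\ell)$ and $\langle y\rangle=\sum_{k\ge\ell}e^{-\theta|k-k_0|}y_k$. Shifting a bounded sequence $y$ by at most $J$ places changes $\langle y\rangle$ by at most $2\theta J\langle|y|\rangle+o(1)$ as $k_0\to\infty$. Write $\Sigma=\langle(Z_k)_k\rangle$. Since $2\theta J\le\frac12$, we have $\langle|\beta|\rangle\le3\ell\Sigma+o(1)$. Applying $\langle\cdot\rangle$ to (6), with $\langle1\rangle\le3/\theta$, gives
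$$4\Sigma\le\Sigma+6\theta JQ\ell\,\Sigma+24QW\epsilon/\theta+o(1).$$
Therefore $Z_{k_0}\le\Sigma\le72Q^2J^2M\ell\,\epsilon+o(1)$. The lemma follows because $D=O(\ell+\log(\tau m))$. ∎

It remains to remove the dependence on $m$. Let $m_0=\lceil C_2\tau^2\ell\rceil$, and let $\Lambda_0$ be the constant of Lemma 4 for $m=m_0$. For $C_2\ge2$ we have $\log\Lambda_0=O(\tau\ell\log C_2)$ and $\alpha^{m_0}\le e^{-C_2\tau\ell}$. We can therefore fix an absolute $C_2$ such that
$$\xi:=(\ell+2)\tau\alpha^{m_0}\le\frac1{2\Lambda_0}.$$
For $m\le m_0$, Lemma 4 gives $Z\le\Lambda_0\epsilon$.

For $m_0<m\le\infty$, return to the discounted operators. Let $w=Tv_{k-1}$ and $g=T_{k,\ell}w-w$. By (3), $\operatorname{sp}(g)\le(\ell+2)(Z+\epsilon)$ for large $k$. Hence
$$(T_{k,\ell})^mw-(T_{k,\ell})^{m_0}w=\sum_{m_0\le j<m}(\gamma^\ell P_{k,\ell})^jg$$
has span at most $\xi(Z+\epsilon)$. Up to additive constants, the tail of the run is thus a run with parameter $m_0$ and errors at most $\epsilon+\xi(Z+\epsilon)$. Lemma 4 gives $Z\le\Lambda_0\epsilon+(Z+\epsilon)/2$, so $Z\le(2\Lambda_0+1)\epsilon$. Since $\Lambda_0=(2\tau)^{O(\ell+\log\tau)}$, Theorem 2 follows. ∎

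## 5 Proof of Theorem 3

In both cases of the theorem, put $\delta=\tau/B$, so that $\delta\le\frac12$. We first describe a periodic sequence of values and then choose rewards that make the algorithm follow it.

### 5.1 From a periodic sequence to an MDP

**Lemma 5.** *Let $(P_k,h_k,u_k)_{k\in\mathbb Z}$ be an $N$-periodic sequence of stochastic matrices and functions on a finite set, with $|h_k|\le\tau$ and $0\le u_k\le1$. Put $w_k=h_k-u_k$. Suppose that, for all $k$ and $t$:*

- *(C1) any row of $P_k$ and any row of $P_t$ share mass at least $1/\tau$;*
- *(C2) $P_k(h_{k-1}-h_{t-1})\ge w_k-w_t$;*
- *(C3) $P_{k-\ell+1}u_k\le\delta$;*
- *(C4) $\big|P_{k,\ell}(h_k-h_{k-\ell})+2\ell-\sum_{i=0}^{\ell-1}P_{k,i}u_{k-i}\big|\le\delta$.*

*Then the conclusion of Theorem 3 holds.*

*Proof.* Take the action set $\mathbb Z_N$. Action $k$ has kernel $P_k$ and reward $r_k=w_k-P_kh_{k-1}$, so $|r_k|\le3\tau$. By (C1), the MDP is $\tau$-scrambling. For every $k\in\mathbb Z$, let $\pi_k$ play action $k$ everywhere.

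Write $S_kf=r_k+P_kf$ for the undiscounted operator, and $S_{k,i}=S_k\cdots S_{k-i+1}$. By (C2), $S_kh_{t-1}\le w_t=S_th_{t-1}$. So $\pi_t$ is greedy for $h_{t-1}/\gamma$, and $T(h_{t-1}/\gamma)=w_t$. By induction,
$$S_{k,n}h_{k-n}=h_k-\sum_{i=0}^{n-1}P_{k,i}u_{k-i}. \tag{7}$$
Together with (C4), this gives
$$|S_{k,\ell}h_k-h_k+2\ell|\le\delta. \tag{8}$$

*The errors.* For finite $m\ge1$, (8) and span contraction give $\operatorname{sp}\big((S_{k,\ell})^mh_k-h_k\big)\le2\tau\delta$. By (C3), $\operatorname{sp}\big((S_{k,\ell})^mh_k-(S_{k,\ell})^mw_k\big)\le\delta$.

Any sequence of operators $T_j$ applied to $w_k$ produces functions of span at most $6\tau^2$. Also,
$$T_jy-S_jy'=P_j(y-y')-(1-\gamma)P_jy .$$
Induction along the sequence therefore gives $\operatorname{sp}\big((T_{k,\ell})^mw_k-(S_{k,\ell})^mw_k\big)\le6\tau^3(1-\gamma)$. Since $\gamma\ge\frac12$, we also have $\operatorname{sp}(h_k/\gamma-h_k)\le4\tau(1-\gamma)$. Adding these bounds,
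$$\operatorname{sp}\big((T_{k,\ell})^mw_k-h_k/\gamma\big)\le2\epsilon',\qquad\text{where }\epsilon'=2\tau\delta+5\tau^3(1-\gamma).$$
This extends to $m=\infty$ by taking a limit. Hence there is a run with errors at most $\epsilon'$ whose policies are the $\pi_k$ and whose values are $h_k/\gamma$ plus constants.

*The loss.* Let $R_n$ denote the expected undiscounted sum of the first $n$ rewards of a policy. For the policy $\pi_k\pi_{k-1}\pi_{k-2}\cdots$, (7) gives $R_n\ge-n-2\tau$. For $\pi_{k,\ell}$, (8) gives $R_n\le2\tau-\frac32\ell\lfloor n/\ell\rfloor+3\tau\ell$. The difference is at least $n/2-9\ell\tau$.

The discounted value of a policy is $(1-\gamma)\sum_{n\ge1}\gamma^{n-1}R_n$. Consequently, in every state,
$$v_*-v_{\pi_{k,\ell}}\ge\frac1{2(1-\gamma)}-9\ell\tau\ge\frac1{4(1-\gamma)}.$$
Finally, $\epsilon'\le7\tau^3/\min\{B,1/(1-\gamma)\}$. Scaling rewards, values and errors by $\epsilon/\epsilon'$ completes the proof. ∎

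### 5.2 Case 1: polynomial ramps

Set
$$N=2^{q+1}\ell,\qquad p=\frac1{4\ell N6^q},\qquad R(t)=N\Big(\frac t{3N}\Big)^q .$$
Then $R(t)\le N/9$ for $t\le N$, and
$$\ell\,6^qR(\ell)=\ell N2^{-q^2}\le\delta. \tag{9}$$
We specify $V_k=h_k+2k$ through its increments, subject to $V_0=0$ and $V_{k+N}=V_k+2N$. There are two kinds of states.

**Junctions.** There is one junction for each pair $\{k,k'\}$ of distinct elements of $\mathbb Z_N$. The integers congruent to $k$ or $k'$ divide $\mathbb Z$ into arcs of alternating lengths $j$ and $N-j$. Along an arc starting at $s$, set
$$V_{s+t}-V_s=\kappa t^q,\qquad\kappa=\frac{2N}{j^q+(N-j)^q}\in[2N^{1-q},\,2^qN^{1-q}].$$
A window of length $t<N$ is covered by at most three arcs. So $V$ rises over it by at least $\kappa(t/3)^q\ge R(t)$. If the window starts at $k$ or $k'$, the rise is at most $\kappa t^q\le6^qR(t)$.

Let $\nu_k$ be uniform on the $N-1$ junctions containing $k$, and put $F(t)=\nu_k(V_{k+t}-V_k)$ for $0\le t<N$. This does not depend on $k$, and $R\le F\le6^qR$.

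**Main states.** For $0\le i\le\ell$, let
$$\theta_i=(1-p)^{-i-1},\qquad G_i=F-\theta_i(F-R).$$
Since $0\le\theta_i-1\le4\ell p$, we have $(1-1/N)R\le G_i\le R$. For each $k\in\mathbb Z_N$ there is a state $[k,i]$, at which
$$V_{k+t}-V_k=G_i(t)+\tfrac12\theta_i\,\mathbf 1[1\le i\le t]\qquad(0\le t<N).$$
Let $u_k([k,0])=\theta_0/2$ and $u_k([k,\ell])=R(\ell)$, and let $u_k=0$ elsewhere. Then $0\le u_k\le1$ and $|h_k|\le4N\le\tau$.

**Transitions.** Under $P_k$, every state moves according to $\nu_{k-1}$ with probability $p$. With probability $1-p$, a state $[k,i]$ with $i<\ell$ moves to $[k-1,i+1]$, and every other state moves to $[k-1,0]$.

*Condition (C1).* Any two rows share a junction. Their overlap is therefore at least $p/N=1/(16\ell^3\,24^q)\ge1/\tau$.

*Condition (C2).* By periodicity, it suffices to show that, for $0<t<N$,
$$P_k(V_{k-1+t}-V_{k-1})\le(V_{k+t}-u_{k+t})-(V_k-u_k). \tag{10}$$
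At $[k,i]$ with $i<\ell$, the left side is $G_i(t)+\frac12\theta_i\mathbf 1[t>i]$ and the right side is $G_i(t)+\frac12\theta_i\mathbf 1[t\ge i]$. At every other state the left side is $(1-p)G_0(t)+pF(t)=R(t)$. We check that the right side is at least $R(t)$.

- At a junction, this was shown above.
- At $[k,\ell]$, the right side is $G_\ell(t)+\frac12\theta_\ell\mathbf 1[t\ge\ell]+R(\ell)$. For $t<\ell$ it is at least $R(\ell)$. For $t\ge\ell$, use $R(t)-G_\ell(t)\le1/9$.
- At $[k-s,i]$ with $0<s<N$ and $s+t<N$, the right side is at least $(1-1/N)R(s+t)-R(s)$. This is at least $R(t)$ because
$$\frac{s^q+t^q}{(s+t)^q}\le1-\frac{2st}{(s+t)^2}\le1-\frac1N .$$
- At $[k-s,i]$ with $0<s<N$ and $s+t\ge N$, the right side is at least $2N-2-N/9\ge N/9$.

*Condition (C3).* The rows of $P_{k-\ell+1}$ charge only junctions and states $[k-\ell,i]$, where $u_k=0$.

*Condition (C4).* Consider a path $x_0,\dots,x_\ell$ with $x_{n+1}\sim P_{k-n}(x_n,\cdot)$. Its last state is either a junction containing $k-\ell$ or a state $[k-\ell,i]$. So $(V_k-V_{k-\ell})(x_\ell)$ is a term in $[0,6^qR(\ell)]$, plus a jump $\theta_i/2$ if $x_\ell=[k-\ell,i]$ with $i\ge1$.

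That event occurs exactly when $x_{\ell-i}=[k-\ell+i,0]$ and the next $i$ transitions avoid the junctions. As $(1-p)^i\theta_i=\theta_0$, the expected jump is
$$\frac{\theta_0}2\sum_{n=0}^{\ell-1}\Pr\big(x_n=[k-n,0]\big).$$
The sum $\sum_{n<\ell}P_{k,n}u_{k-n}$ equals this quantity plus a term in $[0,\ell R(\ell)]$. Now (C4) follows from (9), and case 1 is proved.

### 5.3 Case 2: a shift register

Set $N=3\ell$, $p=3\ell^2/\tau\le1/(32\ell^2)$ and $\eta=8p\ell$. Then $\eta(\ell+2)\le\frac12$ and $\ell p^\ell\le\delta$.

A *label* is a nonempty set $\omega\subseteq\{0,\dots,\ell\}$. Define
$$\omega^+=\{i-1:i\in\omega,\ i\ge1\}\cup\{\ell\},\qquad\omega^-=\{\max(\max\omega-1,\,0)\}.$$
Let $\mathcal K$ be the Markov chain that moves from $\omega$ to $\omega^+$, $\omega^-$ and $\{\ell\}$ with probabilities $1-2p$, $p$ and $p$. We call the first two a plus move and a minus move. Put
$$\psi(\omega)=\mathbf 1[0\in\omega],\qquad d=\sum_{i=0}^{\ell-1}\mathcal K^i\psi,\qquad g=\mathcal K^\ell\psi .$$
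Thus $0\le d\le\ell$, $0\le g\le1$ and $\mathcal Kd=d+g-\psi$.

**Lemma 6.** *(a) If $\ell\notin\omega$, then $g(\omega)\le p^\ell$. (b) $\mathcal Kd(\{0\})\le2p$. (c) $d(\{i\})\ge\frac12$ for $i<\ell$.*

*Proof.* Let $(\omega_n)$ be a trajectory of the chain.

(a) An element $i\in[1,\ell-1]$ of $\omega_{n+1}$ requires $i+1\in\omega_n$. So $\ell\notin\omega_0$ implies $1\notin\omega_{\ell-1}$. Then $0\in\omega_\ell$ requires that $\omega_{\ell-1}=\{0\}$ and that the last move be a minus move. Every other kind of move sets the maximum of the label to $\ell$, and the maximum falls by at most one per move. Hence all $\ell$ moves must be minus moves.

(b) From $\{0\}$, the first move that is not a minus move leads to $\{\ell\}$. The minimum of the label falls by at most one per move. So $\mathcal K^i\psi(\{0\})=p^i$ for $1\le i\le\ell$, and these terms sum to at most $2p$.

(c) From $\{i\}$, making $i$ plus moves puts 0 in the label. This has probability $(1-2p)^i\ge\frac12$. ∎

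**States.** Times are taken modulo $N$. A *main state* $[k,\omega]$ carries the label $\omega$ at time $k$. A *junction* $\{(k,i),(k',i')\}$, with $k\ne k'$ and $0\le i,i'<\ell$, carries $\{i\}$ at time $k$ and $\{i'\}$ at time $k'$. At all other times a state is unlabelled.

**Transitions.** Let $\omega$ be the label of a state at time $k$, taking $\omega=\{0\}$ if it is unlabelled. Under $P_k$, the state moves

- to $[k-1,\omega^+]$ with probability $1-2p$;
- to $[k-1,\{\ell\}]$ with probability $p$;
- with probability $p$, to one of the $(N-1)\ell$ junctions that carry $\omega^-$ at time $k-1$, chosen uniformly.

The next state is labelled at time $k-1$, and its label has law $\mathcal K(\omega,\cdot)$.

**Values.** At unlabelled times put $u=0$ and $h=0$, with the exception
$$h_{k+\ell}([k,\omega])=\phi(\omega):=2\ell-\eta(1+\min\omega).$$
At a state carrying $\omega$ at time $k$, put
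$$h_k=h_{k+\ell}+2\ell-d(\omega),\qquad u_k=u_{k+\ell}+g(\omega). \tag{11}$$
This is well defined, since no state is labelled at all three of $k$, $k+\ell$ and $k+2\ell$. By Lemma 6(a),
$$u_{k+\ell}\le p^\ell\quad\text{at every state labelled at time }k. \tag{12}$$
We also have $0\le h_k\le4\ell\le\tau$, $0\le u_k\le1$ and $w_k\ge0$.

*Condition (C1).* Two rows of the same matrix $P_k$ share mass $p$ at $[k-1,\{\ell\}]$. Rows for different times share a junction, with mass at least $p/(3\ell^2)=1/\tau$.

*Condition (C2).* Fix a state and a time $k$, and let $\omega$ be as in the definition of $P_k$. By (11),
$$P_k(h_{k-1}-h_{k+\ell-1})=2\ell-\mathcal Kd(\omega). \tag{13}$$
If the state is labelled at time $k$, this equals $w_k-w_{k+\ell}+\psi(\omega)$. If it is not, Lemma 6(b) shows that (13) is at least $2\ell-\eta\ge w_k$. This proves (C2) for $t\equiv k+\ell$, and the case $t\equiv k$ is trivial.

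For the other values of $t$, the function $h_{t-1}$ vanishes on the main states that can be reached. Hence
$$P_k(h_{k+\ell-1}-h_{t-1})\ge(1-2p)\phi(\omega^+)-4p\ell\ge\phi(\omega^+)-\eta\ge2\ell-\tfrac12 . \tag{14}$$
As $w_t\ge0$, it suffices that the left sides of (13) and (14) add up to at least $w_k$. This is immediate for an unlabelled state. For a labelled state it follows from
$$\psi(\omega)+\phi(\omega^+)-\eta\ge w_{k+\ell},$$
which we verify in three cases.

- At a junction, $w_{k+\ell}\le2\ell-\frac12$ by Lemma 6(c).
- At a main state with $0\in\omega$, the left side exceeds $2\ell\ge\phi(\omega)=w_{k+\ell}$.
- At a main state with $0\notin\omega$, we have $\min\omega^+=\min\omega-1$, and equality holds.

*Condition (C3).* The rows of $P_{k-\ell+1}$ charge only states labelled at time $k-\ell$, so (12) applies.

*Condition (C4).* Along a path driven by $P_k,P_{k-1},\dots$, the labels follow $\mathcal K$. By (11),
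$$P_{k,\ell}(h_k-h_{k-\ell})+2\ell=\mathcal K^\ell d(\omega)=\sum_{i=0}^{\ell-1}\mathcal K^ig(\omega).$$
Each $P_{k,i}u_{k-i}$ is within $p^\ell$ of $\mathcal K^ig(\omega)$. This follows from (11) and (12), except when $i=0$ and the state is unlabelled, where it follows from Lemma 6(a). The total difference is at most $\ell p^\ell\le\delta$. This proves case 2, and Theorem 3. ∎

## 6 Proof of Proposition 4

For (a) and (b), use the normalization $v_*=0$ of Section 4, with discounted operators. Let $w_k=Tv_{k-1}$, $u_k=v_k-w_k$ and $U=\limsup\operatorname{sp}(u_k)$. From $Z_k\le\alpha Z_{k-1}+\operatorname{sp}(u_k)$ we get $Z\le\tau U$.

We treat $u_k$ as a VI error, and argue as Scherrer and Lesner (2012) do for VI. Fix $U'>U$ and a large $k$. After adding constants to $v_{k-\ell},\dots,v_k$, we may assume that $\min v_{k-\ell}=0$ and $0\le u_j\le U'$ for $k-\ell<j\le k$. Then
$$0\le v_k\le T_{k,\ell}0+\gamma^\ell Z_{k-\ell}+\frac{1-\gamma^\ell}{1-\gamma}\,U'.$$
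Now $v_{\pi_{k,\ell}}\ge\min(T_{k,\ell}0)/(1-\gamma^\ell)$ and $\gamma^\ell(1-\gamma)/(1-\gamma^\ell)\le1/\ell$. It follows that
$$(1-\gamma)L\le U+Z/\ell\le(1+\tau/\ell)\,U. \tag{15}$$

**(a)** For $m=0$ we have $U\le2\epsilon$, and (15) gives the claim.

**(b)** Here $\alpha^\ell\le1/(8\tau)$ and $\tau/\ell\le\frac12$. By (a), we may assume $m\ge1$. Let $g_k=T_{k,\ell}w_k-w_k$ and $G=\limsup\operatorname{sp}(g_k)$. As in the residual bound of Lesner and Scherrer (2013), the identity $T_{k,\ell}T_{k-\ell}=T_kT_{k-1,\ell}$ gives
$$g_k=\gamma^\ell P_{k,\ell}\,(T_kv_{k-1}-T_{k-\ell}v_{k-1})+\gamma P_k\,(T_{k-1,\ell}v_{k-1}-v_{k-1}).$$
By (3), the first bracket lies between 0 and $Z_{k-1}+Z_{k-\ell-1}$. The second equals
$$(\gamma^\ell P_{k-1,\ell})^mg_{k-1}+(\gamma^\ell P_{k-1,\ell}-I)\epsilon_{k-1}.$$
Hence $G\le2\alpha^\ell Z+\alpha^\ell G+4\epsilon$, and so $G\le\frac87(U/4+4\epsilon)$. Also $u_k=\sum_{j<m}(\gamma^\ell P_{k,\ell})^jg_k+\epsilon_k$, so $U\le\frac87G+2\epsilon$. These two inequalities give $U\le11\epsilon$, and (15) gives $\Lambda\le17$.

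**(c)** We use a lazy cyclic variant of Example 6.4 of Bertsekas and Tsitsiklis (1996). The states are $\mathbb Z_3$. In state $i$, action $\leftarrow$ has reward 0 and moves uniformly on $\{i-1,i\}$. Action $\rightarrow$ has reward $-c$ and moves uniformly on $\{i,i+1\}$, where
$$c=\frac{\gamma(2-\gamma)\epsilon}{2(1-\gamma)}.$$
This MDP is 2-scrambling, and $v_*=0$. Let $\pi_k$ choose $\rightarrow$ only in state $k\bmod3$. Its value $v$ satisfies
$$v(k+1)=-\frac{\gamma c}{2(1-\gamma)},\qquad v(k)=v(k+1)-c,\qquad v(k+2)=v(k+1)+\frac{\gamma c}{2-\gamma}.$$
Obtain $v_k$ from $v$ by adding $-\epsilon$ in state $k$ and $\epsilon$ in state $k+2$. The advantage of $\rightarrow$ in state $i$ is $-c+\frac\gamma2\big(v_k(i+1)-v_k(i-1)\big)$. It is zero for $i=k+1$ and negative elsewhere. So $\pi_{k+1}$ is greedy for $v_k$, and we have a run of PI with
$$L=-v(k)=\frac{\gamma(2-\gamma)^2\epsilon}{4(1-\gamma)^2}.$$
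Letting $\gamma\to1$ proves the claim. ∎
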